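# The price of an unknown weak convexity constant in equilibrium seeking with quadratic personalized incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic games with symmetric interactions, in which a coordinator steers the agents through quadratic incentives with personalized anchors and a common gain. The gain must exceed the weak convexity constant $\ell$ of the unknown potential, and Fabiani, Simonetto and Goulart asked how to avoid knowing $\ell$. We answer for a coordinator that observes exact equilibria and fails if its gain is ever at most $\ell$. It knows a bound $L\ge\ell$, a feasible ball and the pseudo-gradient at its centre, but not the feasible set. On a class of games with $n$ variables that one round with gain $2L/\kappa$ would solve, the best coordinator with fixed failure probability $\delta\in(0,1)$ needs $(1-\delta+o(1))\,\pi^{-2}\ln n\,\ln\kappa$ rounds in expectation. Here $n,\kappa\to\infty$ with $\ln\ln n=o(\ln\kappa)$ and $\ln\ln\kappa=o(\ln n)$. Deterministic coordinators need at least a constant times $\min\{n,\sqrt\kappa\}$ rounds.

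## I. Introduction

Selfish agents interact symmetrically in electricity markets, congested networks and formation control. The resulting generalized Nash equilibrium problem has a potential function, which is often private and nonconvex. For quadratic costs, Fabiani, Simonetto and Goulart [1] proposed a two-layer scheme. A coordinator adds a proximal incentive to each cost, the agents compute the variational equilibrium (v-GNE) of the extended game, and the coordinator updates the incentives.

The gain of the incentives makes the extended game strongly monotone, as the inner layer requires. It is tuned with the weak convexity constant $\ell$ of the potential, although the potential is unknown. The conclusion of [1] asks how to dispense with this knowledge. The follow-up [2] uses a sum of Lipschitz constants, and also considers a learned estimate.

A coordinator with a conservative bound $L\ge\ell$ can keep the gain at $2L$, which inflates the guaranteed number of rounds by the factor $L/\ell$. It can also lower the gain over time, at the risk of handing the agents a nonmonotone game. In the model of §II, we determine how fast the gain can be lowered:

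1. A randomized procedure (§III) pays once for not knowing $\ell$. After about $\pi^{-2}\ln n\,\ln(L/\ell)$ rounds at most, it has the guarantee of an informed coordinator up to a constant factor.
2. The product of logarithms and the constant $\pi^{-2}$ are optimal (§IV-C). The lower bound allows arbitrary adaptive gains and anchors, and exact cost and pseudo-gradient feedback at every equilibrium. No learning policy based on that feedback can avoid it.
3. Without randomization, the price is polynomial (§IV-D).

Parameter-free methods for nonconvex optimization [3], [4] correct a guess of $\ell$ after it has proved too small, which is the event to be avoided here. The closest positive result is shift-and-invert preconditioning [5]. It approaches an extreme eigenvalue from one side with a number of linear solves that is already a product of two logarithms. We obtain the constant from classical Chebyshev rational functions [6]; the number $\pi^2$ is familiar from Zolotarev's problem [7].

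The closest lower bounds concern matrix–vector products [8]–[12]. We borrow the gradual disclosure of a random rotation [9], [12], the comparison of Wishart and Gaussian matrices [9], and the hiding of one eigenvalue among others of high multiplicity [10]. Those bounds do not cover an incentive round, which solves a linear system exactly. Moreover, a reduction to block Krylov methods would lose a factor of two. Our new ingredients are random multiplicities and an invariant on $2\times2$ minors, which remove this loss, and an average over the location of the hidden eigenvalue. We know of no earlier lower bound of order $\ln n\,\ln\kappa$ for adaptively shifted solves.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathcal N_\Omega$ is the normal cone of $\Omega$. Constants in $O(\cdot)$ are absolute. A GOE matrix is symmetric, with independent centred Gaussian entries of variance $2$ on the diagonal and $1$ above it.

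## II. Mathematical problem setup

In the game $\Gamma$ of [1], agent $i$ controls $x_i\in\mathbb R^{n_i}$, with $n=\sum_i n_i$, and has cost
$$J_i(x)=\tfrac12x_i^\top Q_ix_i+\Big(\sum_{j\ne i}C_{i,j}x_j+q_i\Big)^\top x_i .$$
The local and shared constraints define a compact convex set $\Omega$. Interactions are symmetric, meaning $Q_i=Q_i^\top$ and $C_{i,j}=C_{j,i}^\top$. The pseudo-gradient $G(x)=Qx+q$ is then the gradient of $\theta(x)=\frac12x^\top Qx+q^\top x$. We put
$$\ell=\max\{0,-\lambda_{\min}(Q)\},\qquad \Delta=\theta(0)-\min_\Omega\theta .$$
A point $x\in\Omega$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,G(x)+\mathcal N_\Omega(x))\le\varepsilon$. Stationarity is the target of the convergence results in [1]. Stationary points are equilibria when every $Q_i\succeq0$.

**Standing Assumption 1.** $\Omega$ contains the closed unit ball centred at the origin, and $\ell\le L$. The coordinator knows the dimensions, $L>0$, $\varepsilon>0$ and $q=G(0)$. It has no other prior information on $Q$, $\Omega$ or $\Delta$. □

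In round $t$, the coordinator announces a gain $c_t>0$ and an anchor $a_t\in\mathbb R^n$, which define the incentives
$$u_{i,t}(x)=\tfrac{c_t}2\|x_i-a_{i,t}\|^2. \tag{1}$$
If $c_t>\ell$, the extended game is strongly monotone. The agents return its v-GNE
$$x_t=\arg\min_{x\in\Omega}\ \theta(x)+\tfrac{c_t}{2}\|x-a_t\|^2,$$
together with $G(x_t)$ and all costs $J_i(x_t)$. If $c_t\le\ell$, a *breakdown* occurs and the run ends.

**Definition 1.** A *coordinator* is a measurable, possibly randomized rule that, given the past, either announces $(c_t,a_t)$ or stops and outputs a point. It is *$\delta$-reliable* if, on every game, it avoids a breakdown and outputs an $\varepsilon$-stationary point with probability at least $1-\delta$. □

The benchmark is the scheme of [1] with zero gradient step, that is, the proximal point method. Its analysis is standard.

**Proposition 1.** Let $c_t=c>\ell$, $x_0=0$ and $a_t=x_{t-1}$. If $c\|x_t-x_{t-1}\|\le\varepsilon$, then $x_t$ is $\varepsilon$-stationary. This happens within $\max\{1,\lceil2c\Delta/\varepsilon^2\rceil\}$ rounds. □

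*Proof.* Optimality of $x_t$ gives $c(x_{t-1}-x_t)\in G(x_t)+\mathcal N_\Omega(x_t)$ and $\theta(x_t)+\frac c2\|x_t-x_{t-1}\|^2\le\theta(x_{t-1})$. Each round that fails the test thus lowers $\theta$ by more than $\varepsilon^2/(2c)$. ∎

**Definition 2.** For $\kappa\ge1$, a game is *$\kappa$-easy* if $\ell\le L/\kappa$ and $\Delta\le\kappa\varepsilon^2/(4L)$. We denote by $\mathcal T_\delta(n,\kappa)$ the infimum, over $\delta$-reliable coordinators, of the worst-case expected number of rounds on $\kappa$-easy games with $n$ variables. □

By Proposition 1, a coordinator told that $\ell\le L/\kappa$ solves every $\kappa$-easy game in one round, with gain $2L/\kappa$. Hence $\mathcal T_\delta$ isolates the price of not being told. All our bounds on it are uniform in $L$ and $\varepsilon$.

## III. The probing procedure

### A. The algorithm

Both the upper and the lower bound are governed by the increasing function
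$$g(r)=\ln\frac{1+\sqrt r}{1-\sqrt r}=2\sum_{k\text{ odd}}\frac{r^{k/2}}k,\qquad 0\le r<1 .$$
It satisfies $g(r)\le3\sqrt r$ for $r\le1/4$, and
$$\int_0^1g(r)\,\frac{dr}r=\int_0^\infty g(e^{-t})\,dt=4\sum_{k\text{ odd}}\frac1{k^2}=\frac{\pi^2}2. \tag{2}$$

Fix $\eta\in(0,1]$ and $\delta\in(0,1)$. Choose $B\ge1$, depending only on $\eta$, such that $\int_{1/B}^Bg(e^{-t})\,dt>\pi^2/(2+2\eta)$. Set
$$\Lambda=\max\Big\{\ln\frac{2\sqrt n}\delta,\ \pi^2B\Big\},\qquad h=\frac{\pi^2}{2(1+\eta)^2\Lambda},$$
$$j_0=\lceil B/h\rceil,\qquad j_1=\lceil1/h\rceil,\qquad c_j=Le^{(j_0-j)h}.$$
Then $2h\le1/B$ and $h\Lambda>1$.

The coordinator tests for negative curvature with the Chebyshev rational functions
$$r_j(z)=\frac{\prod_{i=1}^j(\sqrt{c_i}+\sqrt{-z})^2+\prod_{i=1}^j(\sqrt{c_i}-\sqrt{-z})^2}{2\prod_{i=1}^j(z+c_i)} .$$
The numerator is even in $\sqrt{-z}$, so it is a polynomial of degree $j$ in $z$. Therefore $r_j(z)=\sum_{k=0}^j\beta_{j,k}\prod_{i=1}^k(z+c_i)^{-1}$ with known coefficients $\beta_{j,k}$. Substitution shows that $|r_j|\le1$ on $[0,\infty)$ and that, for $0\le\lambda<c_j$,
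$$r_j(-\lambda)=\cosh\Phi_j(\lambda),\qquad \Phi_j(\lambda)=\sum_{i=1}^jg(\lambda/c_i). \tag{3}$$

> **Algorithm 1: Lowering the gain**
>
> **Initialization:** Draw $v_0$ uniformly from the unit sphere.
>
> **Iteration** ($j=1,2,\dots$):
>
> - *Probe.* Let $\alpha_j=(c_j-c_{j+1})/\|v_{j-1}\|$. Announce gain $c_j$ and anchor $(q+\alpha_jv_{j-1})/c_j$. Observe $x$ and set $v_j=x/\alpha_j$.
> - *Alarm.* If $\|\sum_{k=0}^j\beta_{j,k}v_k\|>e^{\eta\Lambda}$, run the scheme of Proposition 1 with gain $c_j$, output its result and stop.
> - *Trial.* If $j_1$ divides $j$, announce gain $c_j$ and anchor $0$, and observe $x$. If $c_j\|x\|\le\varepsilon$, output $x$ and stop.

Each $v_j$ is nonzero, because the origin is interior and the extended pseudo-gradient of a probe does not vanish there.

### B. Reliability and number of rounds

**Theorem 1.** Algorithm 1 is $\delta$-reliable. Let $\kappa_\Gamma=\max\{1,\min\{L/\ell,\,2L\Delta/\varepsilon^2\}\}$. Every run has at most
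$$\frac{(1+\eta)^2}{\pi^2}\,\ln\frac n{\delta^2}\,\ln\kappa_\Gamma+C_\eta\Big(\ln\frac{2n\kappa_\Gamma}\delta+\frac{\ell\Delta}{\varepsilon^2}\Big)$$
rounds, where $C_\eta$ depends only on $\eta$. □

*Proof.* Suppose that $\ell\le c_{j+1}$. The extended pseudo-gradient of probe $j$ vanishes at $\alpha_j(Q+c_jI)^{-1}v_{j-1}$. This point has norm at most one, so it is the v-GNE. The same holds for the earlier probes. Hence
$$\ell\le c_{j+1}\quad\Longrightarrow\quad\sum_{k=0}^j\beta_{j,k}v_k=r_j(Q)v_0. \tag{4}$$

*Breakdowns.* These can occur only if $\ell>0$. Let $e_{\min}$ be a unit eigenvector of $Q$ for $-\ell$. With probability at least $1-\delta$, we have $|e_{\min}^\top v_0|\ge\delta/\sqrt n$. We show that, on this event, $\ell\le c_{j+1}$ whenever iteration $j$ is reached.

For $j<j_0$ this follows from $\ell\le L$. Suppose it holds for some $j\ge j_0-1$, and that $\ell>c_{j+2}$. Then
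$$\Phi_j(\ell)\ge\sum_{k=2}^{j+1}g(e^{-kh})\ge\frac1h\int_{1/B}^Bg(e^{-t})\,dt>(1+\eta)\Lambda .$$
By (3), $\|r_j(Q)v_0\|\ge\frac{\delta}{2\sqrt n}e^{\Phi_j(\ell)}>e^{\eta\Lambda}$. By (4), the alarm is raised and iteration $j+1$ is not reached. This proves the claim and excludes a breakdown.

*The gain at an alarm.* We claim that an alarm at iteration $j$ implies $c_j\le144\ell/\eta^2$. This is clear if $\ell>c_j/4$. Otherwise (4) applies, and $\|r_j(Q)\|\le e^{\Phi_j(\ell)}$. Thus
$$\eta\Lambda<\Phi_j(\ell)\le\frac{3\sqrt{\ell/c_j}}{1-e^{-h/2}}\le\frac{12}h\sqrt{\ell/c_j},$$
and $h\Lambda>1$ gives the claim. At most $1+288\ell\Delta/(\eta\varepsilon)^2$ rounds follow an alarm.

*Counting rounds.* If iteration $j>j_1$ is reached, a trial with index at least $j-j_1$ has failed without a breakdown. By Proposition 1, $c_{j-j_1}>\max\{\ell,\varepsilon^2/(2\Delta)\}$. Hence $j\le j_0+j_1+h^{-1}\ln\kappa_\Gamma$. There are at most $(1+h)j$ probes and trials, and substituting the parameters gives the bound. In particular the run terminates, and any output is $\varepsilon$-stationary by Proposition 1. ∎

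**Remark 1.** Algorithm 1 uses only $q$ and the observed equilibria, so noise in the reported costs does not affect it. □

## IV. Main results

We now prove the lower bounds. Dividing costs, gains and $\varepsilon$ by $L$, we take $L=1$.

### A. The hard games

Let $p=\lfloor n/2\rfloor$. For a symmetric $p\times p$ matrix $H$ with $\|H\|\le1$ and a known vector $b\in\mathbb R^p$, consider
$$Q=\begin{bmatrix}I&H-I\\H-I&I\end{bmatrix},\qquad q=\frac1{\sqrt2}\begin{bmatrix}b\\b\end{bmatrix},\qquad\Omega=[-R,R]^n,\quad R\ge1. \tag{5}$$
Each agent controls one variable. If $n$ is odd, we add an isolated agent with cost $x_n^2/2$.

Write $x',x''$ for the two halves of $x$, and $x^\pm=(x'\pm x'')/\sqrt2$. In these coordinates $Q=H\oplus(2I-H)$ and $q=(b,0)$. Thus $\ell=\max\{0,-\lambda_{\min}(H)\}$. If $H\succ0$, then $\Delta\le\frac12b^\top H^{-1}b$ for every $R$.

We analyse the *free run*, in which the constraints are ignored. A round with gain $c>\ell$ then reduces to two *solves* $v\mapsto(H-z_0I)^{-1}v$, with *poles* $z_0=-c$ and $z_0=2+c$. The feedback adds no information, because $G(x_t)=c_t(a_t-x_t)$ and $J_i(x)=x_iG_i(x)-x_i^2/2$. Let $\tau$ be the number of rounds of the free run.

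Fix $H$, a horizon $T$ and the coordinator's random seed. For all large $R$, the actual and free runs agree through round $T$ and the decision that follows it, and any output up to then is interior. Letting $R\to\infty$, Fatou's lemma gives two facts about a $\delta$-reliable coordinator.

- **(F1)** With probability at most $\delta$, the free run has a breakdown by round $T+1$ or outputs, within $T$ rounds, a point with $\|G\|>\varepsilon$.
- **(F2)** If $H\succ0$ and $b^\top H^{-1}b\le\kappa\varepsilon^2/2$, the coordinator's worst-case expected number of rounds on $\kappa$-easy games is at least $\mathbb E\min\{\tau,T\}$.

The next lemma supplies the positive eigenvalues of $H$. Put $w(z)=z/(z-1)$ and $\hat c=w(-c)=c/(1+c)$. Note that $w$ maps $[2,\infty]$ onto $[1,2]$.

**Lemma 1.** Let $d\ge1$ be an integer and $0<s\le1/2$. There are nodes $\mu_1,\dots,\mu_m\in(0,1)$ with
$$m=O(d\ln(1/s)),\qquad\sum_k\mu_k^{-1}=O(d^2/s),$$
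and the following property. Let $f$ be a rational function whose poles, counted with multiplicity, belong to a list of at most $d$ points $z_j\in\mathbb R\cup\{\infty\}$ with $w_j:=w(z_j)\in[s,2]$. Then:

i) $\max_{[0,1]}|f|\le2\max_k|f(\mu_k)|$;

ii) $|f(-\lambda)|\le\exp\big(\sum_jg(\hat\lambda/w_j)\big)\max_{[0,1]}|f|$ whenever $\lambda>0$ and $\hat\lambda<\min_jw_j$. □

*Proof.* We follow the classical Bernstein–Walsh argument. Normalize $\max_{[0,1]}|f|=1$ and let $\phi(y)=f(y^2/(1+y^2))$. This function is even, finite at infinity and bounded by one on $\mathbb R$. Its poles are among $\pm\mathrm i\sqrt{w_j}$. The maximum principle gives
$$|\phi(y)|\le\prod_j\frac{|y+\mathrm i\sqrt{w_j}|}{|y-\mathrm i\sqrt{w_j}|},\qquad\operatorname{Im}y\ge0. \tag{6}$$
Taking $y=\mathrm i\hat\lambda^{1/2}$ proves ii).

For real $y_0$, consider the disc of radius $\sqrt{y_0^2+s}/(4d)$ around $y_0$. By (6) and evenness, $|\phi|\le\big(\frac{4d+1}{4d-1}\big)^d\le2$ on this disc. Cauchy's estimate gives $|\phi'(y_0)|\le8d/\sqrt{y_0^2+s}$. Hence $t\mapsto\phi(\sqrt s\sinh t)$ is $8d$-Lipschitz.

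Let $y_k=\sqrt s\sinh(k/(16d))$ for $k=1,2,\dots$, up to the first index with $y_k\ge1$. Every value of $\phi$ on $[0,1]$ is within $1/2$ of some $\phi(y_k)$. The same argument applies to $\phi(1/y)$, since $1/w_j\ge s$. So i) holds for the nodes $y_k^2/(1+y_k^2)$ and $1/(1+y_k^2)$. Their number is $O(d\ln(1/s))$, and the bound on the sum follows from $\sqrt s\,k/(16d)\le y_k\le2$. ∎

### B. What the rounds reveal

We take $H=ODO^\top$, with $D$ diagonal and $O$ orthogonal, and disclose $O$ gradually. Let $K=2T+2$, assume $p>4T+2$, and let $Y\in\mathbb R^{p\times K}$ have columns $Y_i$. For a column vector $f=(f_1,\dots,f_K)$ of real rational functions, put
$$[f]=\sum_if_i(D)Y_i .$$

A *simulator* maintains a linear space $\mathcal M$ of such vectors, initially $\{0\}$. It also maintains a linear map $U:\mathcal M\to\mathbb R^p$ with $\langle Uf,Uf'\rangle=\langle[f],[f']\rangle$, which records the constraints $O[f]=Uf$.

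When a new $f$ is adjoined, these inner products determine the projection of $Uf$ on the old space $U\mathcal M$ and the length of the remaining component. Only the direction of that component is free. There are two operations.

- *Register $v$.* If $v\notin U\mathcal M$, adjoin the first unused constant coordinate vector $e_i$. As the free direction, take that of the component of $v$ orthogonal to $U\mathcal M$. Afterwards $v\in U\mathcal M$.
- *Solve for $v$ with pole $z_0$.* Register $v$ and write $v=Uf$. Adjoin $f/(z-z_0)$ with a uniformly random free direction, and return its image under $U$.

The simulator first registers $b$ and then answers at most $T$ rounds. If there is an output $x$, it finally registers $x^+$. It accesses $D$ and $Y$ only through adaptively chosen inner products $\langle[f],[f']\rangle$ with $f,f'\in\mathcal M$.

Let $\Pi(z)=\prod_j(z-z_j)$, where $z_j$ are the poles used so far. For a polynomial $P$, let $\mathcal R_P$ be the space of functions $P'/P$ with $P'$ any polynomial of degree at most $\deg P$.

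**Lemma 2.**

i) Let $Y$ be standard Gaussian, and at the end draw $O$ uniformly subject to the recorded constraints. Then $O$ is Haar distributed, and the simulated run is the free run on $ODO^\top$.

ii) All entries of every $f\in\mathcal M$ lie in $\mathcal R_\Pi$. If $F$ is a linear combination of matrices $ff^\top$ with $f\in\mathcal M$, then both $\operatorname{tr}F$ and $(\operatorname{tr}F)^2-\operatorname{tr}F^2$ lie in $\mathcal R_{\Pi^2}$. □

*Proof.* i) Inductively, a Haar matrix conditioned on the past is uniform subject to the recorded constraints. In a registration, $O^\top$ therefore maps the new direction to a uniform unit vector orthogonal to $[\mathcal M]$. The direction of the component of the fresh column $Y_i$ orthogonal to $[\mathcal M]$ has the same law. In a solve, $O$ maps the new direction to a uniform unit vector orthogonal to $U\mathcal M$, as the simulator does. The returned vector is $O(D-z_0I)^{-1}[f]=(H-z_0I)^{-1}v$.

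ii) Write $f\wedge f'$ for the vector of $2\times2$ minors of $[\,f\ \ f'\,]$. We show by induction that $f$ and $f\wedge f'$ have entries in $\mathcal R_\Pi$ for all $f,f'\in\mathcal M$. Since $\wedge$ is bilinear and alternating, it suffices to pair the new element with an old one. The nonzero entries of $e_i\wedge f'$ are entries of $\pm f'$. A solve multiplies $\Pi$ by $z-z_0$, and
$$\frac f{z-z_0}\wedge f'=\frac{f\wedge f'}{z-z_0}.$$
This completes the induction.

Now let $F=\sum_a\gamma_af^{(a)}f^{(a)\top}$. The claim on the trace is immediate. By Lagrange's identity,
$$(\operatorname{tr}F)^2-\operatorname{tr}F^2=\sum_{a,a'}\gamma_a\gamma_{a'}\big\|f^{(a)}\wedge f^{(a')}\big\|^2\in\mathcal R_{\Pi^2}.\qquad∎$$

A direct count would give the denominator $\Pi^4$ for the last expression. The improvement to $\Pi^2$ is what makes our constant sharp.

### C. Randomized coordinators

Throughout this subsection, let $n,\kappa\ge3$ and
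$$T=\lceil\ln n\,\ln\kappa\rceil,\qquad n\ge T^{12},\qquad\kappa\ge T^6. \tag{7}$$
We take $T$ large. The symbol $o(1)$ denotes quantities that vanish as $T\to\infty$, uniformly in everything else.

Take the nodes of Lemma 1 for $d=4T$ and $s=T^3/\kappa$, so that $m=O(T^2)$. Fix $b$ with $\|b\|^2=25m\varepsilon^2$, and put
$$\bar n=p/m,\qquad\sigma=\bar n/T^6,\qquad\nu=\lfloor\bar n-T\sigma\rfloor-2 .$$

Let $\omega$ be a standard Gaussian vector in the hyperplane $\sum_k\omega_k=0$ of $\mathbb R^m$. Round each $\bar n+\sigma\omega_k$ up or down so that the sum remains $p$. If $\max_k|\omega_k|>T$, which has probability $o(1)$, round the numbers $\bar n$ instead. With $Y$ standard Gaussian, we define two laws.

- Under $\mathbb P_0$, the matrix $D$ has the eigenvalues $\mu_k$ with these multiplicities. Then $\ell=0$.
- Under $\mathbb P_\lambda$, where $\hat\lambda\in[s,T^{-2}]$, one copy of $\mu_1$ is replaced by $-\lambda$. Then $\ell=\lambda<1$.

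Let $W_k\in\mathbb R^{K\times K}$ be the sum of the outer products of the rows of $Y$ that belong to node $k$. Under $\mathbb P_\lambda$, let $\zeta\sim N(0,I_K)$ be the row that belongs to $-\lambda$. With $F=\frac12(ff'^\top+f'f^\top)$, we have
$$\langle[f],[f']\rangle=\sum_k\operatorname{tr}\big(F(\mu_k)W_k\big)+\zeta^\top F(-\lambda)\zeta, \tag{8}$$
where the last term is absent under $\mathbb P_0$.

We first show that the games drawn from $\mathbb P_0$ are easy, yet cannot be solved with large gains.

**Lemma 3.** Under $\mathbb P_0$, we have $b^\top H^{-1}b\le\kappa\varepsilon^2/2$ with probability $1-o(1)$. Under either law, there is probability $o(1)$ that the coordinator outputs $x$ with $\|G(x)\|\le\varepsilon$ within $T$ rounds, using only gains with $\hat c_t\ge s$. □

*Proof.* A $K\times K$ Wishart matrix $W$ with $r$ degrees of freedom satisfies
$$\mathbb E\|W-rI\|_F^2=rK(K+1). \tag{9}$$
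Since $mK^2=o(\bar n)$, with probability $1-o(1)$ we have $\frac{\bar n}2I\preceq W_k\preceq2\bar nI$ for all $k$ and $p/2\le\|Y_1\|^2\le2p$. We work on this event.

Because $b$ is registered first, $O^\top b=\|b\|Y_1/\|Y_1\|$. Under $\mathbb P_0$ it follows that
$$b^\top H^{-1}b\le\frac{4\|b\|^2}m\sum_k\mu_k^{-1}=O(\kappa\varepsilon^2/T).$$

For an output $x$, write $x^+=Uf$ and $\rho(z)=zf_1(z)+\|b\|/\|Y_1\|$. This function has at most $2T+1$ poles, counting infinity, and Lemma 1 i) applies. Therefore
$$\|G(x)\|^2\ge\|Hx^++b\|^2\ge\frac{\bar n}2\max_k\rho(\mu_k)^2\ge\frac{\bar n}8\rho(0)^2\ge\frac{\|b\|^2}{16m}>\varepsilon^2 .\qquad∎$$

**Lemma 4.** Under either law, $(W_k)_k$ is within $o(1)$ in total variation of
$$\widetilde W_k=(\bar n+\sigma\omega_k)I+\sqrt\nu\,Z_k,\qquad k=1,\dots,m,$$
where the $Z_k$ are GOE matrices, independent of each other and of $\omega$. □

*Proof.* We use the following theorem [13], [14]. If $M^3/\nu\to0$, the total variation distance between an $M\times M$ Wishart matrix with $\nu$ degrees of freedom and $\nu I+\sqrt\nu Z$, with $Z$ a GOE matrix, tends to zero.

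Split $W_k=W_k'+W_k''$, where $W_k'$ uses $\nu$ rows and $W_k''$ uses the remaining $O(T\sigma)$ rows. The $W_k'$ are independent of $\omega$ and of the $W_k''$. They are distributed as the diagonal blocks of one Wishart matrix of size $mK$, and $(mK)^3=O(T^9)=o(\nu)$. We may thus replace them by $\nu I+\sqrt\nu Z_k$.

The result differs from $\widetilde W_k$ by the shift $W_k''-(\bar n+\sigma\omega_k-\nu)I$, which is independent of the GOE matrices. If $\max_k|\omega_k|\le T$, then (9) bounds the expected sum of the squared Frobenius norms of the shifts by $O(mK^2T\sigma)=O(\nu/T)$. Such shifts change the law of $(\sqrt\nu Z_k)_k$ by $O(T^{-1/2})$ in expected total variation. ∎

The evidence that the first $t$ rounds can provide about an eigenvalue at $-\lambda$ is measured by
$$\Sigma_t(\lambda)=\sum_{j\le t:\ c_j>\lambda}g(\hat\lambda/\hat c_j).$$
Let $\mathcal S_\lambda$ be the event that, for some $0\le t\le T$,
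$$c_1,\dots,c_t>\lambda,\qquad\Sigma_t(\lambda)\le\tfrac12\ln(n/T^{10}), \tag{10}$$
and after round $t$ the coordinator either stops or announces a gain at most $\lambda$.

**Proposition 2.** Every coordinator satisfies $|\mathbb P_0(\mathcal S_\lambda)-\mathbb P_\lambda(\mathcal S_\lambda)|=o(1)$. □

*Proof.* Halt the simulator before any round that would exceed $T$ or violate (10). The halted simulation determines whether $\mathcal S_\lambda$ occurs. By Lemma 4, and since $\zeta$ is independent of the $W_k$, we may replace $W_k$ by $\widetilde W_k$ in (8). The simulator aborts if the answers make an operation impossible. Lemma 2 ii) is algebraic and remains valid.

*Step 1: growth at $-\lambda$.* Each pole $2+c_j$ contributes at most $g(\hat\lambda)\le3/T$ to the exponent in Lemma 1 ii). Together with (10), this shows that, along every run,
$$|\varphi(-\lambda)|\le M\max_k|\varphi(\mu_k)|\quad\text{for all }\varphi\in\mathcal R_{\Pi^2},\qquad M=2e^6n/T^{10}. \tag{11}$$

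*Step 2: signal and noise.* For a fixed symmetric matrix function $F$, put $t_k=\operatorname{tr}F(\mu_k)$ and let $\bar t$ be the mean of the $t_k$. The first term of (8) is now Gaussian, with variance
$$V(F)=\sigma^2\sum_k(t_k-\bar t)^2+2\nu\sum_k\|F(\mu_k)\|_F^2 .$$
Let $F$ lie in the span of the queries of a run. By Lemma 2 ii), (11) applies to $\operatorname{tr}F-\bar t$ and to $\varphi=(\operatorname{tr}F)^2-\operatorname{tr}F^2$. Both $\bar t^{\,2}$ and $\max_k|\varphi(\mu_k)|$ are at most $K\max_k\|F(\mu_k)\|_F^2$. Hence
$$\begin{aligned}\|F(-\lambda)\|_F^2&=(\operatorname{tr}F(-\lambda))^2-\varphi(-\lambda)\\&\le2M^2\max_k(t_k-\bar t)^2+(M+2)K\max_k\|F(\mu_k)\|_F^2\\&\le\Big(\frac{2M^2}{\sigma^2}+\frac{(M+2)K}{2\nu}\Big)V(F)=O(T^{-4})\,V(F).\end{aligned}$$
Given $\zeta$, the linear functional $\psi(F)=\zeta^\top F(-\lambda)\zeta$ therefore satisfies, on that span,
$$\psi(F)^2\le O(\|\zeta\|^4T^{-4})\,V(F). \tag{12}$$

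*Step 3: adaptivity.* Condition on $\zeta$. Orthonormalize the successive queries with respect to the fixed quadratic form $V$, obtaining $F_1,F_2,\dots$. A remainder with $V=0$ also has $\psi=0$ by (12). The corresponding answer is then the same function of the past under both laws, and can be discarded.

Each $F_j$ is determined by the past. Given the past, its answer is Gaussian with variance one, and its means under the two laws differ by $\psi(F_j)$. Applying (12) to $\sum_j\psi(F_j)F_j$ gives $\sum_j\psi(F_j)^2=O(\|\zeta\|^4T^{-4})$ along every run.

By the chain rule, the Kullback–Leibler divergence between the two transcripts obeys the same bound. Pinsker's inequality and $\mathbb E\|\zeta\|^2=K$ then bound their total variation distance by $O(K/T^2)=o(1)$. ∎

A reliable coordinator must therefore collect evidence at most scales $\lambda$, and by (2) each round supplies only a fixed total amount.

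**Theorem 2.** Under (7), for every $\delta\in[0,1)$,
$$\mathcal T_\delta(n,\kappa)\ge\frac{1-\delta-o(1)}{\pi^2}\,\ln\frac n{T^{10}}\,\ln\frac\kappa{T^5}.\qquad□$$

*Proof.* Fix a $\delta$-reliable coordinator. Under $\mathbb P_\lambda$, the event $\mathcal S_\lambda$ entails either a breakdown or an output to which Lemma 3 applies. By (F1), $\mathbb P_\lambda(\mathcal S_\lambda)\le\delta+o(1)$. Proposition 2 gives
$$\mathbb P_0(\mathcal S_\lambda)\le\delta+o(1)\qquad\text{for all }\hat\lambda\in[s,T^{-2}]. \tag{13}$$

Under $\mathbb P_0$ there are no breakdowns. If $\tau\le T$ and $\mathcal S_\lambda$ does not occur, then $\Sigma_\tau(\lambda)>\frac12\ln(n/T^{10})$. On the other hand, (2) gives $\int_s^{T^{-2}}\Sigma_\tau(\lambda)\,d\hat\lambda/\hat\lambda\le\pi^2\tau/2$. Therefore
$$\min\{\tau,T\}\ge\frac1{\pi^2}\ln\frac n{T^{10}}\int_s^{T^{-2}}\big(1-\mathbf 1_{\mathcal S_\lambda}\big)\frac{d\hat\lambda}{\hat\lambda}. \tag{14}$$
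This also holds if $\tau>T$, since the right-hand side is at most $T$.

Multiply (14) by the indicator of $b^\top H^{-1}b\le\kappa\varepsilon^2/2$ and take expectations. The interval of integration has logarithmic length $\ln(\kappa/T^5)$. By (13) and Lemma 3, some $H$ in this event makes $\mathbb E[\min\{\tau,T\}\mid H]$ at least the claimed bound. Fact (F2) concludes the proof. ∎

**Corollary 1.** Fix $\delta\in(0,1)$, and let $n,\kappa\to\infty$ with $\ln\ln n=o(\ln\kappa)$ and $\ln\ln\kappa=o(\ln n)$. Then
$$\mathcal T_\delta(n,\kappa)=\frac{1-\delta+o(1)}{\pi^2}\,\ln n\,\ln\kappa .\qquad□$$

*Proof.* Here $\ln T=o(\min\{\ln n,\ln\kappa\})$, so Theorem 2 gives the lower bound.

For the upper bound, fix $\delta'\in(0,\delta)$. Stop immediately with probability $\delta-\delta'$, and otherwise run Algorithm 1 with parameter $\delta'$. This coordinator is $\delta$-reliable. On $\kappa$-easy games, $\kappa_\Gamma\le\kappa$ and $\ell\Delta/\varepsilon^2\le1/4$. Apply Theorem 1, let $n,\kappa\to\infty$, and then let $\eta,\delta'\to0$. ∎

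**Remark 2.** The games on which the coordinator is slow are strongly monotone, so all its time goes into ruling out nonmonotonicity. If breakdowns were harmless and reported, repeated halving of the gain would solve easy games in $O(1+\ln\kappa)$ rounds. The factor $\ln n$ is the cost of protecting the inner layer. □

### D. Deterministic coordinators

Without randomization, the gain cannot be lowered to $L$ during a number of rounds proportional to $n$. We combine this observation with Nemirovski's resisting oracle [15].

**Theorem 3.** There is an absolute constant $\gamma>0$ such that every deterministic $0$-reliable coordinator uses at least $\lfloor\gamma\min\{n,\sqrt\kappa\}\rfloor$ rounds on some $\kappa$-easy game with $n$ variables. □

*Proof.* Let $T=\lfloor\gamma\min\{n,\sqrt\kappa\}\rfloor$ and assume $T\ge1$. Apply Lemma 1 with $d=4T+2$ and $s=1/2$. Then $m=O(T)$, and for small $\gamma$ we have $p\ge m$ and $p>4T+2$.

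Let $D=\operatorname{diag}(\mu_1,\dots,\mu_m,1,\dots,1)$ and $\|b\|=3\sqrt m\,\varepsilon$. Let $Y$ be a single column, with $m$ ones followed by zeros. Run the simulator on scalar functions, with two changes. Registrations adjoin the successive monomials $1,z,z^2,\dots$, and solves use arbitrary free directions. Halt after $T$ rounds, at an output, or when a gain at most $1$ is announced.

All functions involved have their poles in one list of at most $4T+1$ points, counting infinity with multiplicity, and these satisfy $w\in[1/2,2]$. By Lemma 1 i), the map $f\mapsto[f]$ is injective on them. Each new monomial thus supplies a new direction, so every registration succeeds. Extending the recorded constraints to an orthogonal $O$ gives a matrix $H\succ0$ whose free run is the simulated one.

Suppose a gain $c_t\le1$ is announced with $t\le T$. Choose a unit vector $v$ orthogonal to the $2(t-1)$ vectors returned by the earlier solves. Choose $\alpha>0$ with $\lambda_{\min}(H-\alpha vv^\top)=-1$. For large $R$, the game built from $H-\alpha vv^\top$ produces the same first $t-1$ rounds and has $\ell=1$. It breaks down in round $t$, contradicting reliability.

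Suppose instead that a point $x$, with $x^+=Uf$, is output within $T$ rounds. The function $\rho(z)=zf(z)+3\varepsilon$ has at most $d$ poles, so
$$\|G(x)\|\ge\|Hx^++b\|\ge\max_k|\rho(\mu_k)|\ge\tfrac12\rho(0)>\varepsilon .$$
For large $R$, this also contradicts reliability. Hence the run lasts at least $T$ rounds.

Finally, $\ell=0$ and $\Delta\le\frac92\varepsilon^2\sum_k\mu_k^{-1}=O(T^2\varepsilon^2)$. The game is thus $\kappa$-easy when $\gamma$ is small. ∎

## V. Conclusion

With exact equilibria and a known feasible ball, the weak convexity constant required in [1] can be replaced by any upper bound. Up to a constant factor in the informed guarantee, a randomized coordinator pays only an additive price. In the regime of Corollary 1, that price is asymptotically $(1-\delta)\pi^{-2}\ln n\,\ln\kappa$ rounds in expectation. A deterministic coordinator pays at least a constant times $\min\{n,\sqrt\kappa\}$.

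The lower bounds concern incentives of the form (1) under Standing Assumption 1. They do not cover agent-specific gains, nonquadratic incentives, or coordinators that know $\Omega$ or a bound on $\Delta$. These cases remain open, as does the effect of an inexact inner layer on Algorithm 1.
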